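# Leximin Scheduling with Time-Dependent Utilities: One Crossing or Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine is shared by $n$ agents. Each agent owns one job, and its utility declines with the completion time of that job. A backward greedy rule maximizes the smallest utility, but this criterion does not rank schedules that agree on that value. We ask for a *leximin* schedule, which also maximizes the second smallest utility, then the third, and so on. For strictly decreasing utilities this amounts to breaking the ties of the greedy rule optimally.

For linear utilities, without release dates or deadlines, we give a strongly polynomial $O(n^5)$ algorithm. It extends to strictly decreasing single-crossing utilities whose values can be compared in constant time. It also lexicographically minimizes the sorted vector of weighted tardinesses. In contrast, the problem is strongly NP-hard for strictly decreasing concave utilities of degree at most two, which may cross twice, and for strictly decreasing linear utilities with deadlines. Both hardness results hold when the processing times are restricted to any two fixed distinct positive integers.

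## 1 Introduction

When several agents compete for one machine, the order of their jobs decides who bears the cost of waiting. Nicosia, Pacifici and Pferschy (2026) model this by giving each job a non-increasing utility function of its completion time, with particular attention to linear functions. They call a schedule fair if it maximizes the minimum utility. Their algorithm MaxMinGreedy, a form of the rule of Lawler (1973), builds such a schedule from the back: it repeatedly places last a remaining job that has the highest utility in that position.

The minimum utility is rarely enough to single out a schedule. One agent whose utility is low in every position can make all $n!$ schedules equally fair. Nicosia et al. meet this difficulty in their leader-follower model, and resolve it by assuming that the follower runs MaxMinGreedy. This still leaves open what happens when two jobs tie. Ties are common with integer data, and the cheapest intercept increases in that model create a tie for every job they modify.

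The standard refinement of max-min fairness is the leximin criterion, and we ask whether it can be computed in this model. For strictly decreasing utilities, an easy exchange argument shows that every leximin schedule is an output of MaxMinGreedy for *some* choice at the ties. The difficulty is to find that choice. A tie between a short and a long job changes the times at which the other jobs are compared, and hence which further ties occur. Even for linear utilities, exponentially many partial schedules can have the same length and the same sorted utilities while containing different jobs.

The answer depends on how often two utility functions may cross. All our results concern jobs without release dates.

- For non-increasing linear utilities without deadlines, a leximin schedule can be computed with $O(n^5)$ arithmetic operations. The same bound holds for strictly decreasing single-crossing utilities, given in single-crossing order, with constant-time comparisons.
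- As a consequence, one can minimize the largest weighted tardiness, then the second largest, and so on, in strongly polynomial time. Minimizing the sum of the same quantities is strongly NP-hard.
- The problem is strongly NP-hard for utilities $b_j-a_jC_j-c_jC_j^2$ with $a_j>0$ and $c_j\ge0$, and for strictly decreasing linear utilities with deadlines. Any two distinct processing times suffice. In both settings the minimum utility can be maximized in $O(n^2)$ time.

Section 3 defines the problems and lists where each result is proved.

## 2 Related literature

The closest work is that of Lawler (1973) on minimizing a maximum cost and that of Nicosia et al. (2026) on maximizing a minimum utility. Both optimize only the first entry of the sorted vector. Our Lemma 1 is the strict form of the usual exchange argument for their rule, and we claim no novelty for it.

Woeginger (1991) and Arancibia-Castillo and Soto (2026) go beyond the worst job by minimizing the sum of the $k$ largest tardiness or lateness values. The latter paper builds on the pseudopolynomial algorithm of Lawler (1977) for total tardiness. Our algorithm shares one idea with Lawler's decomposition: it splits a sequence at a job that is extreme in a fixed order, so that the resulting job sets have short descriptions. In our setting the starting times of the subproblems can also be confined to a set of quadratic size, which gives a strongly polynomial bound.

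General methods reduce leximin optimization to sum objectives or to sequences of constrained problems (Burkard and Rendl, 1991; Ogryczak and Śliwiński, 2006). They do not settle our question, because total weighted tardiness is already strongly NP-hard (Lawler, 1977; Lenstra et al., 1977). Letsios et al. (2021) lexicographically optimize the loads of parallel machines. Hartman et al. (2025) compute lotteries that are leximin in expectation, whereas we seek a single schedule.

For step functions, hardness follows from known results. Give a job utility 2 if it meets its due date, 1 if it meets only a later deadline, and 0 otherwise. A leximin schedule then minimizes the number of late jobs subject to the deadlines, which is strongly NP-hard (Yuan, 2017; see also Heeger et al., 2024). This argument relies on intervals of constant utility. Our hard instances have strictly decreasing polynomial utilities, and their difficulty comes entirely from isolated ties. Tie-breaking is a known source of hardness for sequential voting rules (Brill and Fischer, 2012). We know of no earlier classification of leximin scheduling with linear or quadratic utilities.

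## 3 Problem statement

A set $J=\{1,\dots,n\}$ of jobs must be processed on one machine from time 0, without preemption or idle time. Job $j$ has a positive integer processing time $p_j$. We write $p(I)=\sum_{j\in I}p_j$ and $P=p(J)$. Job $j$ also has a non-increasing utility function $u_j$ on $[0,P]$, and receives $u_j(C_j)$ if it completes at time $C_j$. When deadlines $\bar d_j$ are present, only schedules with $C_j\le\bar d_j$ for all $j$ are feasible, and we assume that one exists.

### 3.1 Leximin schedules

The *profile* of a schedule is the multiset of its utilities. For multisets $A,B$ of equal size, write $A\succ B$ if $A$ is lexicographically larger than $B$ after both are sorted in non-decreasing order. Equivalently, the smallest number whose multiplicities in $A$ and $B$ differ occurs more often in $B$. Hence, for every multiset $Z$,

$$A\succeq B\iff A\uplus Z\succeq B\uplus Z. \tag{1}$$

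A *leximin schedule* is a feasible schedule with the best profile. We denote the problem of finding one by $1|\beta|\mathrm{leximin}$, where $\beta$ describes the utilities and constraints.

For example, let $p_1=1$, $p_2=p_3=2$, and

$$u_1=25-C_1,\qquad u_2=35-3C_2,\qquad u_3=b-10C_3 .$$

For $b\in\{50,60\}$, jobs 1 and 2 tie for the last position, and MaxMinGreedy has two possible outputs.

| | Job 1 last | Job 2 last |
|---|---|---|
| $b=50$ | $\langle3,2,1\rangle$, profile $(20,23,30)$ | $\langle3,1,2\rangle$, profile $(20,22,30)$ |
| $b=60$ | $\langle3,2,1\rangle$, profile $(20,23,40)$ | $\langle1,3,2\rangle$, profile $(20,24,30)$ |

The correct choice changes with $b$. Thus no rule that looks only at the tied jobs can be optimal.

### 3.2 Reversed time

Since MaxMinGreedy works backwards, we reverse the time axis. From now on a *sequence* lists the jobs from the last one processed to the first. Job $j$ is *selected at time* $t_j=P-C_j$, which is the total processing time of the jobs before it in the sequence. Its *value* is $v_j(t_j)$, where

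$$v_j(t):=u_j(P-t)$$

is non-decreasing. Job $j$ is *available* at time $t$ if $t\ge P-\bar d_j$. A job without a deadline is always available.

A *run* is a feasible sequence in which every job, when selected, has the highest value among the available jobs not selected before. Runs are exactly the possible outputs of MaxMinGreedy.

### 3.3 Single-crossing utilities

The utilities are *single-crossing* if the jobs are numbered so that, for all $i<j$, either $v_i\equiv v_j$ or

$$v_j(t)\ge v_i(t)\ \Longrightarrow\ v_j(t')>v_i(t')\qquad\text{for all }0\le t<t'\le P. \tag{2}$$

In particular, two different functions agree in at most one point. We assume that the numbering is given, and that jobs with identical functions are numbered by non-decreasing processing time.

Linear utilities $b_j-a_jC_j$ are single-crossing when sorted by increasing $a_j$ and then by increasing $b_j$. So are the utilities $b_j-a_jf(C_j)$ for a common strictly increasing function $f$. Another example is exponential discounting with individual rates.

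### 3.4 Summary of contributions

Table 1 compares the two fairness criteria. Section 4 contains the algorithmic results and Section 5 the hardness results. Two elementary proofs are deferred to the Appendix.

| Setting | Max-min | Leximin |
|---|---|---|
| Linear | $O(n^2)$ | $O(n^5)$ (Cor. 8) |
| Strictly decreasing, single-crossing | $O(n^2)$ | $O(n^5)$ (Thm. 7) |
| Linear, with deadlines | $O(n^2)$ | Strongly NP-hard (Thm. 10) |
| Concave, degree at most two | $O(n^2)$ | Strongly NP-hard (Thm. 10) |
| Equal processing times, any utilities and deadlines | $O(n^2)$ | Polynomial: assignment (Obs. 2) |

*Table 1. Overview of results. The max-min bounds follow from Lawler (1973) and Nicosia et al. (2026).*

## 4 Polynomially solvable problems

### 4.1 Greedy runs

We begin by reducing the problem to tie-breaking. The proof is in the Appendix.

**Lemma 1.** *If all utilities are strictly decreasing, then every leximin sequence is a run, with or without deadlines.*

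If MaxMinGreedy meets no tie, there is only one run, which is then the leximin sequence.

Equal processing times are also easy, since the completion time of each position is known. Rank the distinct utilities of the feasible job-position pairs from largest to smallest, and give a pair of rank $k$ the cost $(n+1)^k$. A minimum-cost assignment is then leximin, as in Burkard and Rendl (1991).

**Observation 2.** *Problem $1|p_j=p,\bar d_j,u_j|\mathrm{leximin}$ is polynomially solvable.*

With two processing times, one might try dynamic programming over the sets of jobs that a run can select first. The next observation, also proved in the Appendix, shows that this fails. It does not help to discard partial runs whose profile is strictly worse so far.

**Observation 3.** *For every $m$ there is an instance with $3m$ jobs, strictly decreasing linear utilities and $p_j\in\{1,2\}$ in which $2^m$ initial parts of runs have the same length and the same profile, but pairwise different job sets.*

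### 4.2 Structure of runs with single-crossing utilities

Until Theorem 7, the utilities are strictly decreasing and single-crossing, and there are no deadlines.

For $j>i$, we say that $j$ *beats* $i$ at time $t$ if $v_j(t)>v_i(t)$ or $v_j\equiv v_i$. By (2),

$$j>i\ \text{ and }\ v_j(t)\ge v_i(t)\quad\Longrightarrow\quad j\text{ beats }i\text{ at every time }t'>t. \tag{3}$$

A run is *regular* if jobs with identical functions appear in decreasing order of index.

**Lemma 4.**

*(a) Some leximin sequence is a regular run.*

*(b) In a regular run, a job $j>z$ comes after $z$ if and only if $j$ does not beat $z$ at time $t_z$.*

*Proof.* (a) Take a leximin sequence, which is a run by Lemma 1. Suppose that $i$ comes before $j$, where $v_i\equiv v_j$ and $p_i<p_j$. Exchange the two jobs. The value at the first of the two positions is unchanged. Every later position, up to and including the second one, keeps its function and is delayed by $p_j-p_i$. The profile strictly improves, a contradiction. So longer jobs come first among jobs with identical functions. Jobs that also have equal processing times are interchangeable, and we put them in decreasing order of index.

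(b) If $j$ comes after $z$, then $v_j(t_z)\le v_z(t_z)$ because the sequence is a run, and $v_j\not\equiv v_z$ because it is regular. If $j$ comes before $z$, then $v_j(t_j)\ge v_z(t_j)$, so $j$ beats $z$ at $t_z$ by (3). ∎

Thus the pair $(z,t_z)$ determines which jobs of larger index remain. It need not determine the remaining jobs of smaller index. We now show how to avoid recording them.

For a set $R$ of jobs and a time $s$ with $s+p(R)\le P$, define the *default sequence* $D(R,s)$ as follows. Starting at time $s$, repeatedly select a remaining job of $R$ with the highest current value, breaking ties in favor of the largest index.

A segment $I$ of consecutive jobs of a run is *closed* if it ends the run, or if the next job has a smaller index than every job of $I$. We use the same letter for a segment and its job set.

**Lemma 5.** *Let $I$ be a closed segment of a regular run $\sigma$, starting at time $s$. Let $R$ be the set of jobs that $\sigma$ selects from time $s$ on. Then the first $|I|$ jobs of $D(R,s)$ form the set $I$.*

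*Proof.* If $I$ ends the run, then $I=R$. Otherwise let $y$ be the job following $I$, so that $t_y=s+p(I)$.

Suppose that the claim fails. Then $D(R,s)$ begins with a proper subset $I'$ of $I$, followed by a job $x\notin I$. This job is selected at time $t=s+p(I')<t_y$.

Assume first that $x>y$. The default sequence prefers $x$ to $y$ at time $t$, so $v_x(t)\ge v_y(t)$. By (3), $x$ beats $y$ at $t_y$. But $x$ comes after $y$ in $\sigma$, contradicting Lemma 4(b).

Hence $x\le y$, and $x$ has a smaller index than every job of $I$. Let $j$ be the first job of $I\setminus I'$ in $\sigma$. All jobs of $I$ before $j$ belong to $I'$, so $t_j\le t$. Since $x$ comes after $j$ in $\sigma$, we have $v_j(t_j)\ge v_x(t_j)$. As $j>x$, it follows that $v_j(t)\ge v_x(t)$. The default sequence therefore prefers the unselected job $j$ to $x$ at time $t$, a contradiction. ∎

For a job $z$ of a run, let $I(z)$ be the longest segment directly after $z$ whose jobs all have larger index than $z$. It may be empty. Both $I(z)$ and $\{z\}\cup I(z)$ are closed.

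Lemma 5 now has two consequences. If a run departs from the default by selecting $z$ at a tie, then at the end of $I(z)$ it has selected the same set of jobs as if it had not departed. Moreover, the set $I(z)$ is an initial part of the default sequence that starts after $z$. The algorithm rests on these two facts.

### 4.3 Dynamic programming algorithm

For a job $z$ and a time $t\in[0,P]$, put $\alpha=(z,t)$ and

$$J_\alpha=\{j>z:\ j\text{ does not beat }z\text{ at }t\},\qquad s_\alpha=t+p_z .$$

We call $\alpha$ a *tie point* if $v_j(t)=v_z(t)$ for some $j\in J_\alpha$ and $s_\alpha+p(J_\alpha)\le P$. Two different functions agree at most once, so there are at most $\binom n2$ tie points.

We add an artificial point $\alpha=0$ with $J_0=J$ and $s_0=0$. Write $D_\alpha=D(J_\alpha,s_\alpha)$, and let $D_\alpha[k]$ be its $k$-th job.

For $0\le k\le|J_\alpha|$, Algorithm 1 computes a reordering $F(\alpha,k)$ of the first $k$ jobs of $D_\alpha$. Its profile is evaluated with starting time $s_\alpha$.

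> **Algorithm 1** (Leximin dynamic program)
>
> **Input:** jobs in single-crossing order.
>
> **Output:** the sequence $F(0,n)$, whose reversal is the schedule.
>
> Compute $F(\alpha,k)$ recursively as follows, storing every result.
>
> 1. If $k=0$, return the empty sequence.
> 2. Form the candidate $\langle F(\alpha,k-1),\,D_\alpha[k]\rangle$.
> 3. For $h=0,\dots,k-1$:
>    - Let $B=\{D_\alpha[h+1],\dots,D_\alpha[k]\}$ and $z=\min B$. Let $t$ be the time at which $D_\alpha$ selects $D_\alpha[h+1]$.
>    - If $\alpha'=(z,t)$ is a tie point and the first $k-h-1$ jobs of $D_{\alpha'}$ form the set $B\setminus\{z\}$, add the candidate $\langle F(\alpha,h),\,z,\,F(\alpha',k-h-1)\rangle$.
> 4. Return a candidate with the best profile.

The second argument decreases in every recursive call, so the recursion terminates. Every candidate is an ordering of the required job set. In Step 3, job $z$ is selected at time $t$ and the last part starts at $s_{\alpha'}$. The profile of a candidate is therefore the union of the profiles of its parts.

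**Lemma 6.** *Let $\sigma$ be a regular run. Let either $\alpha=0$ and $I=\sigma$, or let $\alpha=(y,t_y)$ be a tie point and $I=I(y)$. Then the first $|I|$ jobs of $D_\alpha$ form the set $I$, and the profile of $F(\alpha,|I|)$ is at least as good as that of $I$ in $\sigma$.*

*Proof.* Put $k=|I|$, and let $R$ be the set of jobs that $\sigma$ selects from time $s_\alpha$ on. By Lemma 5, the first $k$ jobs of $D(R,s_\alpha)$ form $I$. By Lemma 4(b), we have $I\subseteq J_\alpha\subseteq R$. Each of these $k$ default choices lies in $J_\alpha$, so it is also the default choice within that smaller set. Hence

$$D_\alpha\text{ and }D(R,s_\alpha)\text{ agree in their first }k\text{ positions.} \tag{4}$$

This proves the first assertion.

We prove the second by induction on $k$. Call $h\in\{0,\dots,k\}$ *good* if the first $h$ jobs of $I$ and of $D_\alpha$ form the same set, and $F(\alpha,h)$ is at least as good as this initial part of $I$. The number 0 is good. It suffices to show that for each good $h<k$ there is a larger good number.

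Let $z$ be the job in position $h+1$ of $I$. Put $t=t_z$, and let $R'$ be the set of jobs that $\sigma$ selects from time $t$ on. Since $h$ is good, (4) implies that

$$D(R',t)\text{ begins with }D_\alpha[h+1],\dots,D_\alpha[k]. \tag{5}$$

If $z=D_\alpha[h+1]$, then $h+1$ is good by Step 2 and (1).

Otherwise let $j=D_\alpha[h+1]$. Both $j$ and $z$ have the highest value in $R'$ at time $t$. Thus $v_j(t)=v_z(t)$, and $j>z$ by the default rule. Put $\alpha'=(z,t)$. By Lemma 4(b), $J_{\alpha'}$ consists of the jobs after $z$ in $\sigma$ that have larger index than $z$. So $j\in J_{\alpha'}$ and $s_{\alpha'}+p(J_{\alpha'})\le P$, which means that $\alpha'$ is a tie point.

The segment $B=\{z\}\cup I(z)$ lies inside $I$, because the job following $I$, if any, has a smaller index than $z$. Put $h'=h+|B|\le k$. As $B$ is closed, Lemma 5 and (5) give

$$B=\{D_\alpha[h+1],\dots,D_\alpha[h']\},\qquad z=\min B .$$

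Since $|I(z)|<k$, the induction hypothesis applies to $\alpha'$. The first $|I(z)|=h'-h-1$ jobs of $D_{\alpha'}$ form $I(z)$, and $F(\alpha',h'-h-1)$ is at least as good as $I(z)$.

Consequently, Step 3 considers $\langle F(\alpha,h),z,F(\alpha',h'-h-1)\rangle$ as a candidate for $F(\alpha,h')$. By (1), this candidate is at least as good as the first $h'$ jobs of $I$. Thus $h'$ is good. ∎

**Theorem 7.** *For strictly decreasing single-crossing utilities whose values can be compared in constant time, Algorithm 1 solves $1|u_j|\mathrm{leximin}$ in $O(n^5)$ time.*

*Proof.* By Lemma 4(a), some regular run is leximin. By Lemma 6 with $\alpha=0$, the sequence $F(0,n)$ is at least as good as this run.

There are $O(n^2)$ tie points. Each default sequence is computed once, when first needed, in $O(n^2)$ time. Crossing times need not be known in advance: a given pair $(z,t)$ is tested with $O(n)$ comparisons, and a tie point is stored under $(z,j)$, where $j$ is the smallest job of $J_{(z,t)}$ that ties with $z$ at $t$. By (2), two functions are identical exactly when they agree at both 0 and $P$.

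There are $O(n^3)$ pairs $(\alpha,k)$, each with $O(n)$ candidates. We store profiles in sorted order. Testing a candidate, merging its profile and comparing it with the best one so far then take $O(n)$ time. ∎

**Corollary 8.** *The following can be computed in strongly polynomial time, with $O(n^5)$ arithmetic operations:*

*(a) a leximin schedule for utilities $u_j=b_j-a_jC_j$ with $a_j\ge0$;*

*(b) for due dates $d_j$ and weights $w_j\ge0$, a schedule that lexicographically minimizes the non-increasingly sorted vector of the values $w_j\max\{0,C_j-d_j\}$.*

*Proof.* (a) Processing a job with $a_j=0$ last lowers no utility. Put all such jobs at the end of the schedule and apply Theorem 7 to the others. The algorithm evaluates the linear functions only at integers in $[0,P]$, so all numbers have polynomial length.

(b) Apply (a) to $u_j=w_j(d_j-C_j)$. The weighted tardiness of $j$ is $-\min\{0,u_j\}$. Replacing every entry $u$ of two profiles $A\succ B$ by $\min\{0,u\}$ preserves the relation $\succeq$. Indeed, consider the first position in which the sorted profiles differ. If the entry of $B$ is negative there, the strict inequality remains. Otherwise both truncated profiles are zero from that position on. ∎

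A planner may also wish to choose among the leximin schedules, for instance in favor of one agent. Suppose that no two jobs agree in both processing time and utility function. The proof of Lemma 4(a) then shows that every leximin sequence is a regular run. In Step 4, compare candidates first by profile and then by a secondary sum $\sum_j g_j(C_j)$. Lemma 6 remains valid, since its proof uses only that the comparison is a total preorder that is compatible with concatenation.

**Observation 9.** *Under the assumptions of Theorem 7, suppose that no two jobs are identical. Then any objective $\sum_j g_j(C_j)$ whose terms can be evaluated in constant time can be minimized or maximized over all leximin schedules in $O(n^5)$ time.*

## 5 Deadlines and quadratic utilities

Lemma 5 depends on the fact that a job which has overtaken another stays ahead of it. Two parabolas can violate this. So can two lines if one job has a deadline: that job may be unavailable at first, then have the higher value, and later the lower one. We show that either possibility makes the problem hard.

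**Theorem 10.** *Fix integers $1\le p<q$. Computing a leximin schedule is strongly NP-hard for instances with $p_j\in\{p,q\}$ in each of the following cases:*

1. *$u_j=b_j-a_jC_j$ with $a_j>0$, and with deadlines that can all be met;*
2. *$u_j=b_j-a_jC_j-c_jC_j^2$ with $a_j>0$ and $c_j\ge0$, and without deadlines.*

*In both cases the utilities may be assumed nonnegative on $[0,P]$.*

*Proof.* We reduce from Satisfiability. Consider a formula with variables $x_1,\dots,x_N$ and clauses $K_1,\dots,K_m$. We treat both cases together, writing $\kappa=1$ in the first and $\kappa=2$ in the second.

Each variable gets a time window that begins with a tie. The two ways of resolving the tie produce the same low values but leave different jobs unselected. After a waiting period, the leftover jobs test the clauses.

**Construction.** Jobs of length $p$ are *short*, and jobs of length $q$ are *long*. Put

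$$L=p+(3m+2)q,\qquad \Delta=N(p+mq),\qquad T=NL+5\Delta p,\qquad P=T+\Delta,$$

$$\theta=T-1,\qquad \Lambda=4P^2(p+mq),\qquad T_\ell=T+(\ell-1)Nq\quad(1\le\ell\le m+1).$$

For $g=1,\dots,N$ let $\pi_g=\theta-(N+1-g)/\Lambda$, so that

$$\theta-\tfrac14<\pi_1<\dots<\pi_N<\theta .$$

Define offsets $0=\lambda_0<\lambda_1<\dots<\lambda_{2m+1}<L$ by

$$\lambda_{2\ell-1}=(2m+1+\ell)q\quad(1\le\ell\le m+1),\qquad \lambda_{2\ell}=\lambda_{2\ell-1}+p\quad(1\le\ell\le m).$$

We use two types of value function.

- A *steep job* with parameters $(\tau,w)$, where $\tau$ is an integer and $0\le\tau\le w<P$, has
$$v(t)=w+2P(t-\tau).$$
At integer times before $\tau$ its value is negative. At integer times after $\tau$ its value exceeds $P$, and we call such a value *high*.

- A *contact job* with integer contact time $0\le\tau<NL$ and integer threshold $T\le\rho\le P-1$ has
$$v(t)=t-\gamma(t-\tau)^\kappa,\qquad \gamma=\frac1\Lambda\left\lfloor\frac{\Lambda(\rho-\theta)}{(\rho-\tau)^\kappa}\right\rfloor>0 .$$
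If $\kappa=1$, it has deadline $P-\tau$, so it is available from time $\tau$ on. No other job has a deadline.

For variable $x_g$, put $W=(g-1)L$ and introduce the following jobs.

- One long *switch job* $X$ with $v(t)=W+\dfrac{\lambda_1}{p+mq}(t-W)$. Its slope exceeds 1.
- Long steep jobs $E_1,\dots,E_m$, where $E_\ell$ has parameters $(W+p+(\ell-1)q,\ W+\lambda_{2\ell+1})$.
- Long steep jobs $G_1,\dots,G_{m+1}$, where $G_\ell$ has $\tau=W+(m+\ell)q$. We set $w=W+\lambda_{2\ell}$ for $\ell\le m$ and $w=\pi_g$ for $\ell=m+1$.
- Contact jobs $Y_0,\dots,Y_{2m+1}$, where $Y_h$ has contact time $W+\lambda_h$.

The jobs $Y_0$ and $Y_{2m+1}$ are short and have threshold $T_{m+1}$. For $1\le\ell\le m$, the jobs $Y_{2\ell-1}$ and $Y_{2\ell}$ are long. Job $Y_{2\ell-1}$ has threshold $T_\ell$ if $K_\ell$ contains $x_g$, and $T_\ell+1$ otherwise. Job $Y_{2\ell}$ has threshold $T_\ell$ if $K_\ell$ contains $\neg x_g$, and $T_\ell+1$ otherwise.

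Finally, add $5\Delta$ short steep *filler jobs* with $\tau=w=NL+hp$ for $h=0,\dots,5\Delta-1$. The jobs of one variable have total length $L+p+mq$, so the total length of all jobs is indeed $P$.

**The contact jobs.** Put $\xi=\rho-\tau\ge5\Delta$. Since $\rho-\theta\le\Delta$, we have $\gamma\le\Delta/\xi^\kappa$. For $\kappa=1$ this gives $v'\ge4/5$. For $\kappa=2$ and $t\le P$ we have $t-\tau\le\xi+\Delta$, and so

$$v'(t)\ge1-\frac{2\Delta(\xi+\Delta)}{\xi^2}\ge\frac{13}{25}.$$

In both cases $v'>1/2$ on $[0,P]$. The rounding of $\gamma$ gives $\theta\le v(\rho)<\theta+P^2/\Lambda\le\theta+1/4$. Hence, for integers $t\in[0,P]$,

$$v(t)\ge\theta\ \text{ if }t\ge\rho,\qquad v(t)<\theta-\tfrac14\ \text{ if }t<\rho. \tag{6}$$

All value functions are thus strictly increasing on $[0,P]$, and their coefficients are multiples of $1/\Lambda$. Take $u_j(C)=\Lambda v_j(P-C)+M$, with a common integer $M$ that makes all utilities nonnegative. These functions have the required form and polynomially bounded integer coefficients. The rescaling affects no comparison, so we continue to work with the functions $v_j$.

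**The runs up to time $T$.** Call a job *active* at an integer time $t<P$ if it is available and $v(t)\ge t$. A steep job is active exactly when $t\ge\tau$, a switch job exactly when $t\ge W$, and a contact job exactly when $t=\tau$. Whenever some unselected job is active, a run must select an active job.

Suppose that a run reaches time $W=(g-1)L$ having selected all steep and switch jobs of the earlier variables, some of their contact jobs, and nothing else. This holds for $g=1$. During $[W,W+L)$, only jobs of $x_g$ can be both active and unselected. At time $W$ these are $Y_0$ and $X$, both with value $W$. We interpret selecting $Y_0$ as "true" and selecting $X$ as "false". The rest of the window is then forced, as shown in Table 2.

| Choice | Jobs, in order | Selection time minus $W$ | Value |
|---|---|---|---|
| true | $Y_0$ | $0$ | $W+\lambda_0$ |
| | $E_\ell$, $1\le\ell\le m$ | $p+(\ell-1)q$ | $W+\lambda_{2\ell+1}$ |
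| | $X$ | $p+mq$ | $W+\lambda_1$ |
| | $G_\ell$, $1\le\ell\le m+1$ | $p+(m+\ell)q$ | high |
| | $Y_{2\ell}$, $1\le\ell\le m$ | $\lambda_{2\ell}$ | $W+\lambda_{2\ell}$ |
| false | $X$ | $0$ | $W+\lambda_0$ |
| | $E_\ell$, $1\le\ell\le m$ | $\ell q$ | high |
| | $G_\ell$, $1\le\ell\le m$ | $(m+\ell)q$ | $W+\lambda_{2\ell}$ |
| | $G_{m+1}$ | $(2m+1)q$ | $\pi_g$ |
| | $Y_{2\ell-1}$, $1\le\ell\le m+1$ | $\lambda_{2\ell-1}$ | $W+\lambda_{2\ell-1}$ |

*Table 2. The two ways through the window of variable $x_g$.*

Since $0<p<q$, the listed job is the only active unselected job at each listed time after $W$, with one exception. In the true case, $X$ is also active while the jobs $E_\ell$ are selected. Its value is then below $W+\lambda_1<W+\lambda_{2\ell+1}$, so $E_\ell$ must be chosen.

Both cases end at time $W+L$ with all steep and switch jobs of $x_g$ selected, so the argument continues with the next variable. After the last window, each filler job is the only active unselected job at its time $\tau$, and the run reaches time $T$.

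The initial parts of runs up to time $T$ therefore correspond exactly to the truth assignments $x$. Their values fall into three classes:

- a multiset $Z$ that does not depend on $x$, consisting of all numbers $(g-1)L+\lambda_h$ and the values of the filler jobs;
- one value $\pi_g$ for each false variable $x_g$;
- high values.

All remaining jobs are available at time $T$, so every order of them gives a feasible sequence. In particular, all deadlines can be met.

**The clause test.** At time $T$ there remain $N$ short jobs and, for each clause $K_\ell$, a group of $N$ long jobs. Variable $x_g$ contributes $Y_{2\ell-1}$ to group $\ell$ if it is true, and $Y_{2\ell}$ if it is false. Hence group $\ell$ contains a job with threshold $T_\ell$ if and only if $x$ satisfies $K_\ell$.

If $x$ satisfies the formula, place group $\ell$ in $[T_\ell,T_{\ell+1})$, beginning with such a job, and place the short jobs last. No job is selected before its threshold. By (6), all values from time $T$ on are at least $\theta$.

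If $x$ violates $K_\ell$, the remaining jobs with threshold at most $T_\ell$ are those of groups $1,\dots,\ell-1$. Their total length is $T_\ell-T$. In any order, the jobs selected at times in $[T,T_\ell]$ have total length greater than $T_\ell-T$. One of them is therefore selected before its threshold, and by (6) its value is below $\theta-1/4$.

**The leximin sequence.** Let $\sigma^*$ be a leximin sequence. By Lemma 1 it is a run, so it determines an assignment $x^*$. Suppose that the formula is satisfiable. Let $\hat x$ be its lexicographically largest satisfying assignment, with true ranked above false, and let $\hat\sigma$ be the sequence constructed for it above. By (1), we may delete $Z$ from both profiles.

The remaining values of $\hat\sigma$ below $\theta$ are exactly the numbers $\pi_g$ with $\hat x_g$ false. Since $\sigma^*$ is at least as good, none of its remaining values is below $\theta-1/4$. Therefore $x^*$ satisfies the formula. By (6), the remaining values of $\sigma^*$ below $\theta$ are exactly the numbers $\pi_g$ with $x_g^*$ false.

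If $x^*\ne\hat x$, let $g$ be the first index at which they differ. Then $x^*_g$ is false and $\hat x_g$ is true. So $\pi_g$ is the smallest number whose multiplicities differ, and it occurs more often in $\sigma^*$. This contradicts optimality, and hence $x^*=\hat x$.

The formula is thus satisfiable if and only if the assignment read from any leximin schedule satisfies it. ∎

The proof gives more than NP-hardness. Krentel (1988) showed that computing the lexicographically largest satisfying assignment of a Boolean formula is complete, under metric reductions, for the class $\mathrm{FP}^{\mathrm{NP}}$ of functions computable in polynomial time with an NP oracle. Any formula can be put in conjunctive normal form by appending auxiliary variables, and our reduction recovers that assignment from the leximin profile. Conversely, the profile can be found entry by entry with binary search and an NP oracle. In both cases of Theorem 10, computing the leximin profile is therefore $\mathrm{FP}^{\mathrm{NP}}$-complete.

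## 6 Conclusions

For strictly decreasing utilities, the step from max-min to leximin fairness consists entirely of resolving the ties of MaxMinGreedy. With single-crossing utilities, and in particular with linear ones, every departure from a default rule is confined to a segment described by a crossing point and a length. This yields a polynomial algorithm. Deadlines or a quadratic term allow the ties to encode arbitrary formulas, as soon as two different processing times occur. This hardness depends on exact ties, since an instance on which the greedy rule meets none is solved in $O(n^2)$ time.

We have not tried to optimize the bound $O(n^5)$, and a substantially faster algorithm may exist. It would also be interesting to classify the linear problem when only a fixed number of jobs have deadlines, or when precedence constraints are present.

## Appendix

### Proof of Lemma 1

> *If all utilities are strictly decreasing, then every leximin sequence is a run, with or without deadlines.*

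Suppose that a feasible sequence selects $i$ at time $t$, while a later job $k$ is available at $t$ and has $v_k(t)>v_i(t)$. Move $k$ directly in front of $i$. The jobs that $k$ passes are delayed by $p_k$, so the sequence remains feasible.

Let $\mu$ be the smallest old value among $k$ and the delayed jobs. Each delayed job strictly gains, so its new value exceeds $\mu$. The new value of $k$ is $v_k(t)>v_i(t)\ge\mu$. All other values are unchanged. By (1), the profile strictly improves, so the original sequence was not leximin. ∎

### Proof of Observation 3

> *For every $m$ there is an instance with $3m$ jobs, strictly decreasing linear utilities and $p_j\in\{1,2\}$ in which $2^m$ initial parts of runs have the same length and the same profile, but pairwise different job sets.*

Let $\varphi(t)=(t+1)^2$. For each $s\in\{0,3,\dots,3m-3\}$ introduce three jobs. Jobs $A_s$ and $B_s$ have length 1, and their value functions are the tangents to $\varphi$ at $s$ and at $s+2$, respectively. Job $X_s$ has length 2, and its value function is the line through $(s,\varphi(s))$ and $(s+1,\varphi(s+2))$.

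A tangent lies strictly below $\varphi$ except at its point of contact. The line of $X_s$ has slope $4s+8>\varphi'(s)$, so it lies strictly below $\varphi$ before time $s$.

Suppose that a run reaches time $s$ having selected every $X_{s'}$ with $s'<s$, and no job with subscript $s$ or larger. It must choose between $A_s$ and $X_s$. After $A_s$ it must select $X_s$, and after $X_s$ it must select $B_s$. Both choices end at time $s+3$ and give the values $\varphi(s)$ and $\varphi(s+2)$. The first leaves $B_s$ unselected, and the second leaves $A_s$. These $m$ independent choices give the required $2^m$ initial parts. ∎
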